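# Counting Substructures with Equivariant Pooling: The Optimal Cost for Every Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Graph Neural Networks (GNNs) can count substructures, and sparsity makes this cheaper. We determine how much cheaper, for every connected attributed pattern and all polynomial bounds on the number of edges and the maximum degree. We consider two classes of equivariant networks: recursive pooling with arbitrary aggregation functions, and networks of any depth and width with smooth functions. First, if the wiring may depend arbitrarily on the topology of the graph, the optimal exponent for approximate counting is an entropic width of the pattern. Second, if the wiring is hereditary, as in the standard architectures, the optimal exponent for exact counting is given by the same formula with a minimum and a supremum exchanged. On graphs of small maximum degree $\Delta$, the latter cost is $n\Delta^{\mathrm{sw}}$ for a fractional Steiner width $\mathrm{sw}$, which need not be an integer. All lower bounds are unconditional and allow unlimited precision.

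## 1 Introduction

Message passing GNNs are efficient, but they cannot count even triangles [2, 3, 4]. Higher-order GNNs count every pattern on $k$ nodes, at the price of $n^k$ updates [3, 5]. Tahmasebi, Lim and Jegelka [1] showed that sparse graphs allow something in between. Their Recursive Neighborhood Pooling (RNP) counts such patterns with $O(nc^{k-1})$ updates, where $c$ bounds the size of the neighborhoods that it visits. They left open which tradeoffs between cost and expressive power are necessary.

The lower bounds in [1] do not settle this. The information-theoretic bound counts the values that a network can output, and is at most linear in $n$ once each subgraph encoding may take more than $k$ values. The other bounds rest on complexity hypotheses. Later work identifies the patterns that particular architectures count [6, 7, 8]. We study the converse problem: *given the pattern and the sparsity, how many updates does the best architecture need?*

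The question needs some care, because an unrestricted rule for selecting subgraphs could compute the answer by itself. We therefore separate topology from attributes, as most GNNs do. The wiring is built from the underlying graph, by any equivariant rule and free of charge. The network then receives node labels and edge weights, and must count an attributed pattern. As in [1], the cost is the number of updates.

Our main step shows that symmetry alone forces a successful network to contain a tree decomposition of the pattern around every potential copy. The optimal cost then becomes a question about entropy. Our contributions are as follows.

- We determine the optimal exponent of approximate counting under arbitrary wiring, for every connected pattern and every level of sparsity. It is attained by an architecture that is also optimal on each individual blown-up graph, up to logarithmic factors.
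- We determine the optimal exponent of exact counting under hereditary wiring. This covers labeled patterns, unlabeled subgraphs and induced subgraphs.
- For graphs of small degree, we express this exponent through Steiner trees. No pooling network of any kind improves the exponent of $\Delta$ by more than a factor $O(\log^2 k)$.

## 2 Background

**Patterns and counts.** A pattern is a fixed connected simple graph $H=(V,E)$ with $k\ge2$ vertices. Logarithms are binary, constants may depend on $H$, and $\tilde O$ hides powers of $\log n$. An *input* $x=(\ell,w)$ on a simple graph $G$ consists of node labels $\ell:V(G)\to V\cup\{\bot\}$ and edge weights $w:E(G)\to[0,1]$. Let $\mathrm{Hom}(H,G)$ be the set of homomorphisms, and put

$$\mathrm{cnt}_H(x)=\sum_{\sigma\in \mathrm{Hom}(H,G)}\ \prod_{v\in V}\mathbf 1[\ell(\sigma(v))=v]\ \prod_{e\in E}w(\sigma(e)).$$

For binary weights, this is the number of correctly labeled copies of $H$ whose edges have weight one. A function $f$ *counts* $H$ if $f=\mathrm{cnt}_H$. It *estimates* $H$ if $c\cdot\mathrm{cnt}_H\le f\le c'\cdot\mathrm{cnt}_H$ on all inputs, for some $0<c\le c'$. In our lower bounds, $c$ and $c'$ may depend on $G$. In our upper bounds they depend only on $H$.

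**Decompositions and brambles.** A *tree decomposition* of $H$ is a tree of bags $B\subseteq V$ such that each edge lies in a bag and the bags containing any vertex form a subtree. It is *nested* if it is rooted and each bag contains its parent. Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of connected sets that pairwise touch. A set *hits* a bramble if it meets all its members.

**Sparsity.** Fix $0<\delta\le1$ and $1\le\beta\le1+\delta$. Let $\mathcal G_n$ be the set of graphs with at most $n$ nodes, at most $n^\beta$ edges, and maximum degree at most $n^\delta$. The *blow-up* $G[M]$ replaces each node of $G$ by $M$ nonadjacent twins and each edge by a complete bipartite graph.

## 3 Other Related Works

**Symmetric computation.** Supports of gates in symmetric circuits were developed by Anderson and Dawar [9], and applied to neural networks in [10]. On complete host graphs, symmetric algebraic circuits and formulas for homomorphism counts are governed by treewidth and treedepth [11, 12]. Our test inputs are those of Cai, Fürer and Immerman [13], and Lemma 1 adapts the usual pursuit argument for them [14, 8]. Here the host is sparse, so the price of a support depends on its position as well as its size.

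**Entropy and pattern matching.** Entropic width was introduced by Abo Khamis, Ngo and Suciu [15], refining Marx's submodular width [16]. The closest work is by Fan, Koutris and Zhao [17]. They show that entropic width and its nested variant give the size of circuits and formulas over the tropical semiring. The exponents in Theorem 1(a) are theirs. Their circuits, like those in [18], have no cancellation, so a decomposition can be read from the computation of a monomial. Our units may subtract, apply nonlinear functions and store arbitrarily much information, and we obtain the decomposition from symmetry. We borrow the splitting of a relation into nearly uniform parts from [19, 16], and the conversion of entropies into finite structures from [20].

**Steiner trees.** A flow formulation of entropy bounds under simple degree constraints appears in [21], and Lemma 4 is a version of it. Tree embeddings [22] were used to approximate Steiner costs by cuts in [23]. Lemma 5 builds on the link between isometric cycles and connected treewidth [24, 25].

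## 4 Pooling Networks

**Definition 1.** A *pooling network* on $G$ is a finite directed acyclic graph of *units*, with tagged wires and one output unit. A *leaf* has no incoming wires and reads the label of one node or the weight of one edge. Several leaves may read the same item. Every other unit $u$ applies a function $\varphi_u$ to the multiset of pairs (tag, value) on its incoming wires.

The network must be *equivariant*. That is, $\mathrm{Aut}(G)$ acts on it, fixing the output and preserving wires, tags and functions, and $g$ sends a leaf reading $i$ to a leaf reading $g(i)$. The *size* is the number of units. An *architecture* assigns a network to every graph.

Units may stand for tuples, subgraphs, cells, clusters or anything else. The tags and functions may depend on $G$, so equivariant structural encodings are free.

**Definition 2.** A network is *recursive* if every unit except the output has exactly one outgoing wire. Its functions are arbitrary. A network is *smooth* if its values lie in Euclidean spaces and each $\varphi_u$ is $C^\infty$ in the incoming values. Its shape is arbitrary.

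An architecture is *hereditary* if each induced embedding $G\to G'$ gives an injection from the units on $G$ to the units on $G'$. These injections must respect composition and agree with the action of automorphisms.

Heredity says that enlarging the graph never removes a unit. It holds when units are indexed by nodes, edges, $k$-tuples, paths, induced cycles, or tuples within a given distance. RNP, with one unit for each recursive call and private leaves for that call, is recursive and hereditary.

**Pooling along a decomposition.** Let $R\subseteq\mathrm{Hom}(H,G)$ be invariant under $\mathrm{Aut}(G)$, and write $R_B=\{\sigma|_B:\sigma\in R\}$. Take a rooted decomposition $T$ with bags $B_i$. Assign each vertex and edge of $H$ to one bag containing it. For $\tau\in R_{B_i}$, let $f_i(\tau)$ be the product of the factors of $\mathrm{cnt}_H$ assigned to $B_i$, read through private leaves. Define units

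$$P_i(\tau)=f_i(\tau)\prod_{j\text{ child of }i}Q_j(\tau|_{B_i\cap B_j}),\qquad Q_j(\rho)=\sum_{\tau'\in R_{B_j}\text{ extending }\rho}P_j(\tau').$$

The network $\mathcal N(T,R)$ outputs $\sum_\tau P_{\rm root}(\tau)$. This sum includes, exactly once, each homomorphism whose restriction to every bag $B$ lies in $R_B$. In particular, it includes all of $R$. The network is equivariant and smooth, and has $O(\max_B|R_B|)$ units and wires. If $T$ is nested, then $B_i\cap B_j=B_i$, so the network is recursive.

Throughout, $\mathcal T$ denotes the nested decompositions when we discuss recursive networks, and all tree decompositions when we discuss smooth networks. We keep one decomposition for each possible set of bags, so $\mathcal T$ is finite. For $h:2^V\to\mathbb R$, put

$$\mathrm{width}(h)=\min_{T\in\mathcal T}\max_{B\in T}h(B).$$

**Stratified pooling.** Different parts of a graph may call for different decompositions. Start with $R=\mathrm{Hom}(H,G)$ and repeat the following steps until $R$ is empty.

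1. For $\sigma\in R$ and $S\subseteq V$, let $d_S(\sigma)$ be the number of members of $R$ that agree with $\sigma$ on $S$.
2. Group the members of $R$ by the vector $(\lfloor\log d_S(\sigma)\rfloor)_{S\subseteq V}$. Remove the largest group, breaking ties lexicographically by this vector. Call it a *stratum*.
3. Let $Z$ be uniform on the stratum, and let $h(S)=\mathrm{Ent}(Z_S)$ be the Shannon entropy of its restriction to $S$. Assign the stratum to the first $T\in\mathcal T$ that attains $\mathrm{width}(h)$.

Let $R^T$ be the union of the strata assigned to $T$. *Stratified pooling* adds the outputs of the networks $\mathcal N(T,R^T)$. Every step is invariant under automorphisms. Each copy is included at least once and at most $|\mathcal T|$ times, so the result estimates $H$. The wiring can be computed in polynomial time.

## 5 The Cost of Counting

### 5.1 Labeled Substructures

**Definition 3.** A function $h:2^V\to\mathbb R$ is *admissible* if $h(S)=\mathrm{Ent}(Z_S)/\lambda$ for some finitely valued random variables $(Z_v)_{v\in V}$ and some $\lambda>0$, and

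$$h(v)\le1,\qquad h(vv')\le\beta,\qquad h(vv')-h(v)\le\delta$$

for every edge $vv'$, in both orientations. With suprema over admissible $h$, define

$$\mathrm{ew}(H)=\sup_h\min_{T\in\mathcal T}\max_{B\in T}h(B),\qquad \mathrm{fw}(H)=\min_{T\in\mathcal T}\max_{B\in T}\sup_h h(B).$$

A task has *exponent* $\gamma$ in a class of architectures if some member solves it with size $\tilde O(n^\gamma)$ on $\mathcal G_n$, and every member that solves it has size at least $n^{\gamma-o(1)}$ on some graph in $\mathcal G_n$.

**Theorem 1.** *For every pattern $H$ and all $\beta,\delta$, the following hold for recursive networks and for smooth networks, each with its own $\mathcal T$.*

*(a) Among all architectures, estimating $H$ has exponent $\mathrm{ew}(H)$. Stratified pooling attains it.*

*(b) Among hereditary architectures, both counting and estimating $H$ have exponent $\mathrm{fw}(H)$.*

The upper bounds use only sums and products, have constant depth, and also bound the number of wires. For recursive networks, the lower bounds only require different outputs on binary inputs with and without a copy of $H$. They therefore apply to counting in the sense of [1], where different counts must receive different representations.

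For dense graphs ($\beta=2$, $\delta=1$), both exponents equal the treewidth plus one in the smooth case, and the treedepth in the recursive case.

For weakly sparse graphs ($\beta=\delta=1$), the smooth exponents are the entropic width and the fractional hypertree width. For the 4-cycle these are $3/2$ and $2$ [15], so heredity can cost a polynomial factor. Moreover, the entropic width of a graph can be smaller than its submodular width [26]. Thus the optimal size of a GNN can depend on information inequalities beyond Shannon's.

### 5.2 Optimality on Individual Graphs

On a graph without automorphisms, one unit can read the whole input and return the count. A constant number of twins removes this shortcut, whatever the graph is.

**Theorem 2.** *Let $G$ be any graph with $n$ nodes, and let $M=4^k$. If a recursive or smooth network of size $s$ estimates $H$ on $G[M]$, then the corresponding version of stratified pooling has size $\tilde O(s)$ on $G[M]$.*

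### 5.3 Unlabeled and Induced Substructures

Let $\hom(F,w)=\sum_{\sigma\in\mathrm{Hom}(F,G)}\prod_{e\in E(F)}w(\sigma(e))$. A *motif parameter* is a finite sum $p=\sum_{F\in\mathcal F}a_F\hom(F,\cdot)$ over pairwise non-isomorphic patterns, with all $a_F\ne0$.

For binary weights, the number of subgraphs isomorphic to $H$ in the graph of weight-one edges is of this form, and $\mathcal F$ consists of the loop-free quotients of $H$. The induced count is also of this form. In that case, $\mathcal F$ contains $K_k$ and no graph with more vertices [27].

**Theorem 3.** *For recursive networks and for smooth networks, computing $p$ has exponent $\max_{F\in\mathcal F}\mathrm{fw}(F)$ among hereditary architectures. With arbitrary wiring, it requires size at least $n^{\max_{F\in\mathcal F}\mathrm{ew}(F)-o(1)}$.*

### 5.4 Graphs of Small Degree

We now turn to the setting for which RNP was designed. Let $\Delta=n^\delta$ with $0<\delta\le1/k$, and let $\beta=1+\delta$.

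For $B\subseteq V$, let $\mathrm{st}(B)$ be the least number of edges in a subtree of $H$ containing $B$. Its *bidirected cut relaxation* $\mathrm{bcr}(B)$ is defined as follows. Fix $r\in B$ and replace each edge by two arcs. Minimize the total nonnegative capacity on the arcs, subject to capacity at least one entering every set $A\subseteq V\setminus\{r\}$ that meets $B$. Clearly $\mathrm{bcr}\le\mathrm{st}$. Both are zero on the empty set. The *fractional Steiner width* is

$$\mathrm{sw}(H)=\min_{T\in\mathcal T}\max_{B\in T}\mathrm{bcr}(B).$$

**Theorem 4.** *In this regime, the following hold with absolute constants in the $O(\cdot)$ terms.*

*(a) For hereditary recursive or smooth architectures, the optimal size for counting $H$ is $n\Delta^{\mathrm{sw}(H)+o(1)}$.*

*(b) With arbitrary wiring, recursive or smooth networks that estimate $H$ need size $n\Delta^{\mathrm{sw}(H)/O(\log k)}$.*

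*(c) Arbitrary pooling networks that estimate $H$ need size $n\Delta^{\mathrm{sw}(H)/O(\log^2k)}$, where $\mathrm{sw}$ ranges over all tree decompositions.*

In the following examples, the cost of exact counting is tight even under arbitrary wiring (Appendix D). The last pattern has four hubs, and each triple of hubs has three private common neighbors, for 16 vertices in all.

| Task | Networks | Optimal size, up to $n^{o(1)}$ |
|---|---|---|
| Induced count of any $k$-vertex pattern | all | $n\Delta^{k-1}$ |
| Labeled path on $k$ vertices | smooth | $n\Delta$ |
| Labeled path on $k$ vertices | recursive | $n\Delta^{\lfloor k/2\rfloor}$ |
| Labeled four-hub pattern | smooth | $n\Delta^{9/2}$ |

So recursion is optimal for induced counts, while for paths it is far more expensive than iteration, however the subgraphs are selected and encoded.

## 6 An Information-Theoretic Lower Bound

Consider a network of size $s$ on $G[M]$, where $M\ge5$. For $y\in V(G)$, let $A_y$ be the alternating group on the twins replacing $y$. The *support* of a unit $u$ is

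$$\mathrm{supp}(u)=\{y\in V(G):A_y\text{ does not fix }u\}.$$

**Proposition 1.** *Every support has at most $2\log s$ elements.*

Given $\sigma\in\mathrm{Hom}(H,G)$, call $B\subseteq V$ *covered* if $\sigma(B)\subseteq\mathrm{supp}(u)$ for some unit $u$.

**Proposition 2.** *Let $M=4^k$, and suppose that a network on $G[M]$ estimates $H$. Then the following hold for every $\sigma\in\mathrm{Hom}(H,G)$.*

*(a) If the network is recursive, $H$ has a nested decomposition whose bags are covered.*

*(b) If the network is smooth, $H$ has a tree decomposition whose bags are covered.*

*(c) In all cases, every bramble of $H$ is hit by a covered set.*

Both propositions are proved in Appendix A. Together they turn any well-spread distribution of copies into a lower bound.

**Corollary 1.** *In the setting of Proposition 2, let $Z$ be a random homomorphism $H\to G$ with $\Pr[Z_S=\tau]\le K2^{-h(S)}$ for all $S$ and $\tau$. If the network is recursive or smooth, then*

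$$2^kK\,s\,(2\log s)^k\ge 2^{\mathrm{width}(h)}.$$

*For an arbitrary network and any bramble, the same holds with $\mathrm{width}(h)$ replaced by the minimum of $h$ over the sets that hit the bramble.*

*Proof.* For each $S$, at most $s(2\log s)^k$ maps $S\to V(G)$ have their image inside a support. So $S$ is covered for $\sigma=Z$ with probability at most $s(2\log s)^kK2^{-h(S)}$. By Proposition 2, some set on which $h$ reaches the stated value is always covered. Take a union bound over these sets. ∎

## 7 Conclusion

We determined the optimal cost of approximate counting under arbitrary wiring, and of exact counting under hereditary wiring, for both recursive and smooth networks.

Three cases are not settled. For exact counting with arbitrary wiring, we only show that the exponent lies between $\mathrm{ew}$ and $\mathrm{fw}$; a related question about algorithms is raised in [28]. For networks that are neither recursive nor smooth, such as iterative ReLU networks, we obtain the bramble bound, which we do not claim is always tight. Finally, our lower bounds use edge attributes and assume that the wiring is fixed before the attributes are read.

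## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

Let $\Gamma=\prod_yA_y$, and write $u(x)$ for the value of unit $u$ on input $x$. Equivariance gives $(gu)(gx)=u(x)$. We use three facts about supports.

- We have $\mathrm{supp}(gu)=\mathrm{supp}(u)$ for $g\in\Gamma$, because each $A_y$ is normal in $\Gamma$.
- A leaf reading an edge between twins of $y$ and twins of $z$ has $y$ and $z$ in its support.
- If $u'$ feeds $u$ in a recursive network, then $\mathrm{supp}(u)\subseteq\mathrm{supp}(u')$, because whatever fixes $u'$ fixes its unique successor.

*Proof of Proposition 1.* The stabilizer $J\le\Gamma$ of $u$ has index at most $s$. Order $V(G)$. Let $J_y^+$ be the projection to $A_y$ of the elements of $J$ that are trivial at all nodes before $y$. Define $J_y^-$ in the same way with the order reversed. Then

$$|J|=\prod_y|J_y^+|=\prod_y|J_y^-|.$$

So at most $\log s$ of the groups $J_y^+$ are proper subgroups, and likewise for $J_y^-$.

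Suppose that $J_y^+=J_y^-=A_y$, and take $a,b\in A_y$. Lift $a$ to an element of $J$ that is trivial before $y$, and $b$ to one that is trivial after $y$. Their commutator equals $[a,b]$ at $y$ and is trivial elsewhere. Since $M\ge5$, commutators generate $A_y$. Hence $A_y\le J$ and $y\notin\mathrm{supp}(u)$. ∎

### A.2 Test Inputs

Fix $\sigma\in\mathrm{Hom}(H,G)$, and put $S(u)=\sigma^{-1}(\mathrm{supp}(u))$. The covered sets are the subsets of the sets $S(u)$. For the output unit, $S(u)=\emptyset$.

For $v\in V$, let $U_v$ be the group of sign vectors $a=(a_e)_{e\ni v}$ with $\prod_ea_e=1$. Choose a block $I_v$ among the twins of $\sigma(v)$, and identify it with $U_v\times\{1,2\}$. Since $k2^{k-1}\le M$, the blocks can be chosen disjoint even if $\sigma$ is not injective.

Fix an affine function $\theta$. For $t\in\mathbb R^E$, define $x_t$ as follows. Nodes in $I_v$ have label $v$, and all other nodes have label $\bot$. For $e=vv'\in E$, the edge between $(a,i)\in I_v$ and $(b,j)\in I_{v'}$ has weight $\theta(t_ea_eb_e)$. All other edges have weight zero.

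An element $c\in U_v$ acts on $I_v$ by $(a,i)\mapsto(ca,i)$. This permutation is even because of the second coordinate, so we regard $U_v$ as a subgroup of $A_{\sigma(v)}$. It satisfies

$$c\,x_t=x_{ct},\tag{1}$$

where $ct$ multiplies $t_e$ by $c_e$ for each $e\ni v$.

For binary inputs, take $\theta(z)=(1+z)/2$. Let $x^+$ be the input with all $t_e=1$, and let $x^e$ be the input in which only $t_e$ is changed to $-1$. The all-ones vectors give a copy of $H$ in $x^+$. A copy in $x^e$ would satisfy $t_{e'}a_{e'}b_{e'}=1$ on every edge $e'$, and the product of these equations reads $-1=1$. So a network that estimates $H$ separates $x^+$ from $x^e$.

**Lemma 1.** *Suppose that some pairs $(S,C)$, with $C$ a component of $H-S$, are declared safe, and that $(\emptyset,V)$ is safe. Suppose also that whenever $(S(u),C)$ is safe and $u'$ feeds $u$, there is a safe pair $(S(u'),C')$ with $C'$ touching $C$. Then the network has the same output on $x^+$ and $x^e$.*

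*Proof.* We show by induction along the network that $u(x^+)=u(x^e)$ whenever $(S(u),C)$ is safe and $e$ has an end in $C$. A leaf whose value depends on $t_e$ has both ends of $e$ in $S(u)$, so the claim holds for leaves.

Let $u$ be any other unit. Fix a set $S'$, and consider the units $u'$ that feed $u$ and have $S(u')=S'$. If there are any, choose a safe pair $(S',C')$ with $C'$ touching $C$. Choose an edge $e'$ that has an end in $C$ and an end in $C'$, possibly the same end.

Since $C$ is connected, there is a sequence of edges from $e'$ to $e$ in which consecutive edges share a vertex of $C$. Flipping the two signs at each shared vertex gives $g\in\prod_{v\in C}U_v$ with $gx^{e'}=x^e$. As $C$ avoids $S(u)$, this $g$ fixes $u$. It therefore permutes the units under consideration and preserves their tags. By induction,

$$(gu')(x^e)=u'(x^{e'})=u'(x^+).$$

These units thus supply the same tagged multiset on both inputs. This holds for every $S'$, so $u(x^e)=u(x^+)$. ∎

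### A.3 Proof of Proposition 2

**Part (c).** Suppose that no covered set hits a given bramble. Declare $(S,C)$ safe if $C$ contains a member of the bramble. Every $H-S(u)$ has such a component, and any two of them touch. Lemma 1 gives a contradiction.

**Part (a).** Let $S$ be covered and let $C$ be a component of $H-S$. Declare $(S,C)$ safe if $H[S\cup C]$ has no nested decomposition with covered bags whose root contains $S$. If (a) fails, then $(\emptyset,V)$ is safe.

Let $(S,C)$ be safe and let $S'\supseteq S$ be covered. We claim that $(S',C')$ is safe for some component $C'\subseteq C$ of $H-S'$. Otherwise, take a witnessing decomposition for each such component, attach them all below a root bag $S'$, and intersect every bag with $S\cup C$. The result shows that $(S,C)$ is not safe.

In a recursive network, $S(u')\supseteq S(u)$ whenever $u'$ feeds $u$. So Lemma 1 applies and gives a contradiction.

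**Part (b).** Take $\theta(z)=z$. A smooth network is defined for all real weights, so each coordinate of $u(x_t)$ is a smooth function of $t$. We consider its Taylor expansion at zero in the algebra $\mathbb R[t]/(t_e^2:e\in E)$. This algebra has the basis $t^D=\prod_{e\in D}t_e$ for $D\subseteq E$.

Let $\partial D$ be the set of vertices incident with both $D$ and $E\setminus D$. Call $D$ *built* if the graph formed by $D$ has a tree decomposition with covered bags, one of which contains $\partial D$. The empty set is built. For a covered set $S$, put

$$\mathcal A_S=\mathrm{span}\{t^D: D\text{ is built and }\partial D\subseteq S\}.$$

*Claim 1. $\mathcal A_S$ is a subalgebra.*

Take $t^D,t^{D'}\in\mathcal A_S$. Their product is zero unless $D$ and $D'$ are disjoint. If they are, every vertex that they share lies in $\partial D\cap\partial D'$. Join the distinguished bags of their decompositions through a new bag $\partial D\cup\partial D'$. This bag lies in $S$ and contains $\partial(D\cup D')$, which proves the claim.

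*Claim 2. The expansion of every coordinate of $u(x_t)$ lies in $\mathcal A_{S(u)}$.*

A leaf is constant, or is affine in some $t_e$ with both ends of $e$ in $S(u)$. So the claim holds for leaves.

For any other unit $u$, the group $U=\prod_{v\notin S(u)}U_v$ fixes $u$ and splits the units feeding it into orbits. By (1), the input $x_0$ is $U$-invariant. Hence the units in an orbit $O$ have the same tag, the same support, and the same value at $t=0$.

The Taylor polynomial of $\varphi_u$ of order $|E|$, taken at these values, is therefore symmetric in the vector arguments of each orbit. Symmetric polynomials in vector variables over $\mathbb R$ are generated by power sums [29]. So the expansion of $u(x_t)$ is a polynomial in the expansions of functions

$$p(t)=\sum_{u'\in O}\mu\big(u'(x_t)\big),$$

where $O$ is an orbit and $\mu$ is a monomial. By Claim 1, it suffices to show that each such $p$ lies in $\mathcal A_{S(u)}$.

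By induction and Claim 1, each summand lies in $\mathcal A_{S(u')}$. Thus only built sets $D$ occur in $p$. Also, (1) gives $p(ct)=p(t)$ for all $c\in U$. If some $v\in\partial D$ lies outside $S(u)$, choose $c\in U_v$ that flips one edge in $D$ and one edge outside $D$. This negates $t^D$, so its coefficient is zero. Hence $p\in\mathcal A_{S(u)}$, which proves Claim 2.

*Claim 3. For the output $f$, the coefficient of $t^E$ in $f(x_t)$ is positive.*

Keep the labels fixed, and view $f$ as a function of the weights. Let $Y$ range over the choices of one edge between $I_v$ and $I_{v'}$ for each $vv'\in E$. By the chain rule, the coefficient is $\sum_Y\mathrm{sign}(Y)\,\partial_Yf(0)$. Here $\partial_Y$ is the mixed derivative in the weights of $Y$, and $\mathrm{sign}(Y)$ is the product of their signs $a_eb_e$.

If $Y$ is not a copy of $H$, then $\mathrm{cnt}_H$ vanishes on all weights supported on $Y$. So does $f$ when these weights lie in $[0,1]$, and therefore $\partial_Yf(0)=0$.

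If $Y$ is a copy, it uses one node from each block, so $\mathrm{sign}(Y)=1$. On inputs supported on $Y$, the function $f$ vanishes as soon as one weight in $Y$ is zero. Its mixed difference quotient with step $\varepsilon$ is therefore $f(\varepsilon\mathbf 1_Y)/\varepsilon^{|E|}$. This is bounded below by the positive constant in the definition of estimation. Hence $\partial_Yf(0)>0$, which proves Claim 3.

By Claims 2 and 3, $E$ is built. This is statement (b). ∎

### A.4 Strata and Hard Graphs

**Lemma 2.** *Let $G$ have at most $n$ nodes, and put $\Lambda=(1+k\log n)^{2^k}$. There are $O(\Lambda\log n)$ strata. If $Z$ is uniform on a stratum $R'$ and $h(S)=\mathrm{Ent}(Z_S)$, then*

$$|R'_S|\le2\Lambda\,2^{h(S)},\qquad \Pr[Z_S=\tau]\le2\Lambda\,2^{-h(S)}.$$

*Proof.* Each round has at most $\Lambda$ groups, so it removes at least a $1/\Lambda$ fraction of the current set $R$. Initially $|R|\le n^k$, which bounds the number of rounds.

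Fix $S$. There is a number $d$ with $d\le d_S(\sigma)<2d$ for all $\sigma\in R'$. Put $N=|R|/d$. Then $|R'_S|\le N$ and $\Pr[Z_S=\tau]\le2d/|R'|\le2\Lambda/N$. It follows that $N/(2\Lambda)\le2^{h(S)}\le N$, which gives both inequalities. ∎

Let $\kappa(G)$ be the maximum of $2^{\mathrm{width}(h)}$ over the strata, or $1$ if there are none. By Lemma 2, stratified pooling has size $\tilde O(\kappa(G))$.

**Lemma 3.** *Fix an admissible $h$, a number $\varepsilon>0$ and a constant $M$. For all large $n$, there are a graph $G$ with $G[M]\in\mathcal G_n$ and a random induced embedding $Z:H\to G$ such that each $Z_S$ is uniform on a set of size at least $n^{h(S)-\varepsilon}$.*

*Proof.* Let $(X_v)$ and $\lambda$ represent $h$. We may assume that all probabilities are rational. Indeed, a small perturbation followed by a small increase of $\lambda$ preserves admissibility and changes $h$ arbitrarily little.

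Let $N$ be a multiple of all the denominators. Let $Y_S$ be the set of length-$N$ sequences whose empirical distribution is exactly the law of $X_S$. By Stirling's formula,

$$|Y_S|=2^{N\lambda h(S)+O(\log N)}.$$

Permuting positions acts transitively on each $Y_S$. So every restriction map $Y_S\to Y_{S'}$ is onto, with fibers of equal size.

The nodes of $G$ are the disjoint union of the sets $Y_v$. Its edges are the members of $Y_{vv'}$ for $vv'\in E$. A node of $Y_v$ has $|Y_{vv'}|/|Y_v|$ neighbors in $Y_{v'}$. A uniform member $Z$ of $Y_V$ is an induced embedding of $H$, and $Z_S$ is uniform on $Y_S$.

For a small $\eta>0$, take the largest such $N$ with $2^{N\lambda}\le n^{1-\eta}$. The three admissibility constraints give $G[M]\in\mathcal G_n$ for large $n$. Also $|Y_S|=n^{(1-\eta)h(S)+o(1)}$, as required. ∎

### A.5 Proof of Theorem 1

**Upper bounds.** For any random homomorphism $Z$ into $G\in\mathcal G_n$, the function $\mathrm{Ent}(Z_S)/\log(2n)$ is admissible. Hence $\kappa(G)\le(2n)^{\mathrm{ew}(H)}$, which gives the upper bound in (a).

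Now let $R=\mathrm{Hom}(H,G)$. Choosing $Z$ with $Z_B$ uniform on $R_B$ shows that $|R_B|\le(2n)^{\sup_hh(B)}$. If $T$ attains $\mathrm{fw}(H)$, then $\mathcal N(T,R)$ counts $H$ with size $O(n^{\mathrm{fw}(H)})$. This architecture is hereditary, because an embedding acts injectively on restrictions of homomorphisms by composition.

**Lower bound in (a).** Choose an admissible $h$ with $\mathrm{width}(h)\ge\mathrm{ew}(H)-\varepsilon$. Apply Corollary 1 to the graph from Lemma 3, with $K=1$ and the function $(h-\varepsilon)\log n$. This gives $s\ge n^{\mathrm{ew}(H)-2\varepsilon-o(1)}$.

**Lower bound in (b).** Apply Proposition 2 to the network on $H[M]$, with $\sigma$ the identity. The resulting decomposition has a bag $B$ with $\sup_hh(B)\ge\mathrm{fw}(H)$, and $B\subseteq\mathrm{supp}(u)$ for some unit $u$. Choose an admissible $h$ with $h(B)\ge\mathrm{fw}(H)-\varepsilon$, and take $G$ and $Z$ from Lemma 3.

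Each value $\sigma$ of $Z$ gives an induced embedding $H[M]\to G[M]$. Let $u_\sigma$ be the image of $u$. For $v\in B$, some element of $A_v$ moves $u$. The embedding intertwines the actions of $A_v$ and $A_{\sigma(v)}$, and it is injective on units. Hence some element of $A_{\sigma(v)}$ moves $u_\sigma$, and $\sigma(B)\subseteq\mathrm{supp}(u_\sigma)$.

Every value of $Z_B$ therefore has its image inside a support. By Proposition 1, the size $s$ of the network on $G[M]$ satisfies

$$s(2\log s)^k\ge n^{\mathrm{fw}(H)-2\varepsilon}.$$

In both lower bounds $\varepsilon$ is arbitrary, and the theorem follows. ∎

## Appendix B: Proof of Theorem 2

If $\mathrm{Hom}(H,G)$ is empty, stratified pooling has constant size. Otherwise, apply Corollary 1 to a stratum attaining $\kappa(G)$, with $K=2\Lambda$ from Lemma 2. This gives

$$\kappa(G)\le2^{k+1}\Lambda\,s(2\log s)^k.$$

Since also $\kappa(G)\le n^k$, we obtain $\kappa(G)=\tilde O(s)$.

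Next, $\mathrm{Hom}(H,G[M])=\mathrm{Hom}(H,G)\times[M]^V$. Passing from $R$ to $R\times[M]^V$ multiplies $d_S$ by $M^{k-|S|}$. As $M$ is a power of two, all the vectors in Step 2 are shifted by the same amount. By induction on the rounds, the strata of $G[M]$ are the sets $R'\times[M]^V$, where $R'$ is a stratum of $G$. Their entropies are larger by $|S|\log M$, so $\kappa(G[M])\le M^k\kappa(G)$. Stratified pooling on $G[M]$ therefore has size $\tilde O(s)$. ∎

## Appendix C: Proof of Theorem 3

For the upper bound, take the hereditary network for each $F\in\mathcal F$, omit the label factors, and form the linear combination.

For the lower bounds, fix $H\in\mathcal F$. We show that Proposition 2 holds for networks computing $p$, with a constant $M$ that depends on $p$. Appendix A.5 then applies unchanged.

Take the test inputs with $\theta(z)=(1+z)/2$, and put $q_F(t)=\hom(F,x_t)$. Expand $q_H$ by first choosing the block of each vertex and then multiplying out the edge factors. Each term is a monomial in $t$, times a positive constant, times sums of characters over the groups $U_v$. Such sums are nonnegative. Placing every $v$ in $I_v$ contributes positively to the coefficient of $t^E$. Thus $q_H$ has nonnegative coefficients, and that of $t^E$ is positive. In particular, $\hom(H,x^+)>\hom(H,x^e)$.

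For a simple graph $L$, enlarge the blocks to $U_v\times\{1,2\}\times V(L)$. Keep the weight $\theta(t_ea_eb_e)$ when the last coordinates are adjacent in $L$, and use weight zero otherwise. The new inputs $x_t^L$ still satisfy (1), and

$$p(x_t^L)=\sum_{F\in\mathcal F}a_F\,q_F(t)\hom(F,L).$$

Homomorphism counts from non-isomorphic simple graphs are linearly independent as functions of $L$ [30]. So some $L$ makes $p$ differ on the two binary inputs. Likewise, some $L$ makes the coefficient of $t^E$ in $p(x^L_t)$ nonzero. Choose $M\ge5$ large enough to hold the blocks for both.

The first choice supplies the separation used in parts (a) and (c) of Proposition 2. The second replaces Claim 3. Lemma 1 and Claims 1 and 2 use only (1) and the fact that each weight is constant or affine in the corresponding $t_e$, so they remain valid. ∎

## Appendix D: Proof of Theorem 4

### D.1 Entropy and Steiner Trees

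Assign weights $y_A\ge0$ to the subsets $A\subseteq V$. The *load* of an arc $(v,v')$ is the total weight of the sets that contain $v'$ but not $v$. Call $y$ *balanced* if every arc has load at most one and every vertex lies in sets of the same total weight $\rho\le k$.

Take independent random variables of entropy $\delta y_A$, and show each one to the vertices of its set $A$. Show one further independent variable, of entropy $1-\delta\rho\ge0$, to all vertices. For balanced $y$, this gives the admissible function

$$h(S)=1+\delta\Big(\sum_{A\cap S\neq\emptyset}y_A-\rho\Big),\qquad S\ne\emptyset.\tag{2}$$

**Lemma 4.** *For nonempty $B$ and any root $r\in B$, we have $\sup_hh(B)=1+\delta\,\mathrm{bcr}(B)$.*

*Proof.* Write $B=\{r,b_1,\dots,b_m\}$. Let $h$ be admissible, and let $I$ denote mutual information divided by $\lambda$. Put $g_j(v)=I(v;b_j\mid r,b_1,\dots,b_{j-1})$. Then $g_j(r)=0$ and $h(B)=h(r)+\sum_jg_j(b_j)$.

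Let $c$ be a feasible capacity. For $0\le z<g_j(b_j)$, the set $\{v:g_j(v)>z\}$ contains $b_j$ but not $r$. Integrating its constraint over $z$ gives

$$g_j(b_j)\le\sum_{(v,v')}c_{vv'}\big(g_j(v')-g_j(v)\big)_+.$$

By the chain rule, $(g_j(v')-g_j(v))_+\le I(v';b_j\mid v,r,b_1,\dots,b_{j-1})$. These bounds sum over $j$ to at most $h(vv')-h(v)\le\delta$. Hence $h(B)\le1+\delta\,\mathrm{bcr}(B)$.

Conversely, linear programming duality gives weights of total $\mathrm{bcr}(B)$ on sets that meet $B$ and avoid $r$, with all loads at most one. Let $\phi(v)$ be the weight of the sets containing $v$. Then $\phi(r)=0$ and $\rho:=\max\phi\le k-1$.

Add the sets $\{v:\phi(v)<z\}$ for $0<z\le\rho$, weighted by Lebesgue measure. Every vertex now has total weight $\rho$, so opposite arcs have equal loads. An arc $(v,v')$ with $\phi(v')\ge\phi(v)$ receives no new load. The weights are therefore balanced. The new sets all contain $r$ and have total weight $\rho$, so (2) gives $h(B)=1+\delta\,\mathrm{bcr}(B)$. ∎

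**Part (a)** follows from Lemma 4 and Theorem 1(b).

**Part (b).** By [22], there is a random weighted tree containing $V$ whose distances dominate those of $H$, and in which the ends of each edge of $H$ have expected distance at most $\alpha=O(\log k)$. For each tree edge that splits $V$ into two nonempty sets, give both sets a weight equal to its length divided by $\alpha$. Let $y$ be the expected sum of these weights.

Let $L(S)$ be the expected length of the subtree spanned by $S$. All loads are at most one, and every vertex has total weight $\rho=L(V)/\alpha\le k-1$. By (2), $h(S)=1+\delta L(S)/\alpha$ is admissible. A tour around the subtree spanned by $S$ yields a walk through $S$ in $H$, so $L(S)\ge\mathrm{st}(S)/2$. Thus

$$h(S)\ge1+\frac{\delta\,\mathrm{st}(S)}{2\alpha}\qquad\text{for all }S\neq\emptyset.\tag{3}$$

Since $\mathrm{st}\ge\mathrm{bcr}$, Theorem 1(a) gives (b).

### D.2 Arbitrary Networks

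Let $q\ge1$ be the largest number such that, for some bramble, every hitting set $S$ has $\mathrm{st}(S)\ge q$. By (3), Lemma 3 and Corollary 1, networks that estimate $H$ need size $n\Delta^{q/(2\alpha)-o(1)}$. **Part (c)** now follows from the next lemma.

**Lemma 5.** *Let $j=\lfloor\log k\rfloor+1$. Then $H$ has a tree decomposition in which every bag satisfies $\mathrm{st}(B)\le4qj+1$.*

*Proof.* Write $N(D)$ for the set of neighbors of $D$ outside $D$. We begin with three observations.

(i) For every nonempty $X\subseteq V$, some subtree with at most $q$ edges meets every connected set that contains more than half of $X$. Indeed, these sets form a bramble.

(ii) Every isometric cycle has length $m\le4q$. Its arcs with $\lfloor m/2\rfloor$ vertices form a bramble. The cycle vertices at distance at least $m/4$ from any given cycle vertex contain such an arc. So every hitting set contains two vertices at distance at least $m/4$.

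(iii) Suppose that $D$ and $V\setminus D$ are connected, and that $N(D)$ is partitioned into nonempty sets $X$ and $Y$. Then $\mathrm{dist}(X,Y)\le2q$. To see this, take a cycle that crosses the cut exactly twice, once at $X$ and once at $Y$. Isometric cycles generate the cycle space over $\mathbb F_2$, since any other cycle is a sum of shorter ones. Hence some isometric cycle uses an odd number of edges between $D$ and $X$. It crosses the cut an even number of times, so it also visits $Y$. Now apply (ii).

Call $C$ *tame* if $C$ and $V\setminus C$ are nonempty and connected, and $\mathrm{st}(N(C))\le3qj$. We show by induction on $|C|$ that, for tame $C$, the graph $H[C\cup N(C)]$ has a decomposition of the required kind with $N(C)$ inside one bag. This suffices, since for any vertex $v$ the components of $H-v$ are tame, and their decompositions can be joined at $\{v\}$.

Let $W$ be the vertex set of a subtree with at most $3qj+1$ edges that contains $N(C)$ and a vertex of $C$. Split $V$ recursively into regions, starting from $V$ itself. If a region $D$ meets $W$, let $S_D$ be the subtree given by (i) for $X=D\cap W$. The subregions of $D$ are the components of $H[D\setminus S_D]$. Each contains at most half of $D\cap W$, so every branch ends after at most $j$ splits. Each $S_D$ meets $W$, because $W$ is connected and contains $X$.

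Give each split region $D$ the bag

$$W\cup\bigcup_{D'}(S_{D'}\cap D'),$$

where $D'$ ranges over $D$ and its ancestors. This bag has Steiner cost at most $4qj+1$. Together with a leaf bag $D\cup N(D)$ for each unsplit region $D$, these bags form a tree decomposition of $H$.

Consider an unsplit region $D$. The union of $W$ and the trees $S_{D'}$ of its ancestors is connected, avoids $D$, and contains $N(D)$. So $V\setminus D$ is connected. Moreover, $N(D)$ is contained in these at most $j$ trees. By (iii), the trees that meet $N(D)$ can be linked by at most $j-1$ paths of length at most $2q$. Thus $\mathrm{st}(N(D))\le3qj$, and $D$ is tame.

Since $D$ avoids $W$, it is either a proper subset of $C$ or disjoint from $C\cup N(C)$. In the first case, replace its leaf bag by the decomposition given by induction. In the second case, delete the leaf. Finally, intersect all bags with $C\cup N(C)$. ∎

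### D.3 The Examples

**Induced counts.** Every $F\in\mathcal F$ is connected and has at most $k$ vertices. Using a single bag gives a recursive and smooth network of size $O(n\Delta^{k-1})$. For the lower bound, use $K_k\in\mathcal F$, for which Proposition 2(c) holds by Appendix C. Its singletons form a bramble that only $V$ hits. Weight one on each singleton gives $h(V)=1+\delta(k-1)$ in (2). Apply Lemma 3 and Corollary 1.

**Paths.** Put weight one on both sides of each edge cut of the path. Then (2) gives $h(S)=1+\delta\,\mathrm{st}(S)$, which attains the bound of Lemma 4 on all sets at once. So $\mathrm{ew}=\mathrm{fw}$. Using the edges as bags gives Steiner width one, which is optimal. In a nested decomposition of a connected graph, some vertex belongs to all nonempty bags. It shares a bag with each end of the path, which forces Steiner width at least $\lfloor k/2\rfloor$. Rooting at a middle vertex attains this.

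**The four-hub pattern.** Call the twelve other vertices connectors, and number those of each triple $1,2,3$. Use one bag for the hubs, and one bag for each connector together with its triple. The latter bags have Steiner cost 3. For the hub bag, fix a root hub. In each of the three triples containing it, put capacity $1/2$ on a three-arc star directed away from the root. Every other hub then receives one unit of flow, so $\mathrm{sw}\le9/2$.

For the lower bound, take each hub $a$ and each $i\in\{1,2,3\}$. Give weight $1/2$ to the set consisting of $a$ and its adjacent connectors numbered $i$. These twelve sets are balanced, with $\rho=3/2$.

In any tree decomposition, either every two hubs share a bag or some two do not. In the first case, one bag contains all four hubs. In the second, one bag contains all six common neighbors of those two hubs. Either bag meets all twelve sets, so (2) gives $h(B)=1+\tfrac92\delta$. Hence $\mathrm{ew}=\mathrm{fw}=1+\tfrac92\delta$. ∎
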